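\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A short proof of the error bound for merit functions
in multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A merit function certifies optimality by vanishing, and an error bound turns its
value into an estimate of distance. Tanabe, Fukuda, and Yamashita showed that,
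under a multiobjective proximal-PL inequality, the proximal gradient trajectory
converges linearly to a weakly Pareto optimal point, and that their simple merit
function controls the squared distance to this point. We give a simpler proof,
with the same hypotheses and the same constant. It does not estimate the length
of the trajectory. Instead, it shows that the difference between the two sides
of the desired bound satisfies a one-step linear inequality. The same argument
gives the best possible constant for the distance to the solution set. We also
give short proofs of the other properties of these merit functions, correcting
the hypotheses where necessary.
\end{abstract}

\section{Introduction}

In multiobjective optimization, several functions compete over one feasible set.
A point is called \emph{weakly Pareto optimal} when no feasible point improves
all of them strictly. Iterative methods usually reach such points only in the
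limit, so one needs a scalar measure of progress. \emph{Merit functions}, which
go back to Auslender~\cite{Auslender} and Hearn~\cite{Hearn}, serve this purpose:
they are nonnegative and vanish exactly at the solutions. They are most
informative when they satisfy an \emph{error bound}, that is, when a small value
forces the point to be near a solution.

Error bounds for multiobjective merit functions were obtained in 2009 by Liu, Ng,
and Yang~\cite{Liu} for linear problems, a case taken further in 2026 by
Han~\cite{Han}, and in 2017 by Dutta, Kesarwani, and Gupta~\cite{Dutta} for
strongly convex ones. Tanabe, Fukuda, and Yamashita~\cite{TFY} reached non-convex
composite problems by extending the proximal Polyak--\L ojasiewicz (PL) inequality
of Karimi, Nutini, and Schmidt~\cite{KNS}.

The scalar theory is older. In 1963, Polyak~\cite{Polyak} proved linear
convergence of gradient iterates under the PL inequality. The corresponding error
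bound, known as quadratic growth, is usually proved by the method of
\L ojasiewicz~\cite{Loj}, which bounds the length of a trajectory by the decrease
of the square root of the optimality gap. See \cite{OV,KNS} and
\cite[Proposition~2.7]{Chewi} for flows, and \cite{AB} and \cite[Appendix~C]{RB}
for iterations. The recent retrospective~\cite{KNS26} singles out this implication
as the difficult one among those studied in~\cite{KNS}. Ekeland's principle offers
another route~\cite{Ioffe}, but it does not locate the limit of a prescribed
iteration.

Our subject is the problem
\begin{equation}\label{eq:problem}
  \min_{x\in S}\quad F(x)=(F_1(x),\dots,F_m(x))^\top,\qquad F_i=f_i+g_i,
\end{equation}
with smooth $f_i$, convex $g_i$, and a closed convex set $S$. The study
in~\cite{TFY} concerns three merit functions $u_0$, $u_\ell$, and $w_\ell$, recalled
below, and culminates in the following result~\cite[Theorem~6.3]{TFY}. If each
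$\nabla f_i$ is $L$-Lipschitz continuous and $w_L\ge\tau u_0$ for some $\tau>0$,
then the proximal gradient trajectory from $x$ converges linearly to a weakly
Pareto optimal point $x^*$, and
\[
  u_0(x)\ge\frac{\tau L}{8}\norm{x-x^*}^2 .
\]
The proof there follows \L ojasiewicz's method. Simply bounding the steps by a
geometric series is not enough, as this gives a constant of order $\tau^2L$.

We prove the theorem by following the quantity
\[
  E_z(x)=u_0(x)-\frac{\tau L}{8}\norm{x-z}^2
\]
along the trajectory $\{x^k\}$. For \emph{every} point $z$, it satisfies
$E_z(x^{k+1})\le(1-\tau/2)E_z(x^k)$. If $z$ is itself an iterate, then $E_z$ is
nonnegative when the trajectory arrives at $z$, so it was nonnegative all along.
This gives the convergence and the error bound together.
Table~\ref{tab:compare} compares the two proofs. The replacement in its first row
is a standard fact about strong concavity, and the linear decay of $u_0$ is
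from~\cite{TFYrates}. The argument with $E_z$, which we have not seen elsewhere,
is our main contribution.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two proofs of the error bound}\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{.19\textwidth}p{.44\textwidth}p{.27\textwidth}@{}}
\hline
Task & Proof in \cite{TFY} & Present proof\\
\hline
Bounding one step & Subdifferential of a maximum, normal cone, and multipliers
  & Concavity on a segment\\
Passing from decrease to distance & Quotient formula for the decrease of
  $\sqrt{u_0}$, estimates of its numerator and denominator, telescoping sum, and
  triangle inequality & Expansion of one square\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} fixes the notation and proves the concavity inequality.
Section~\ref{sec:EB} proves the theorem and then sharpens the bound on the distance
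to the solution set. Section~\ref{sec:other}, which is not needed for the theorem,
treats the remaining properties listed in~\cite[Table~1]{TFY}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and definitions}

Throughout, $\norm{\cdot}$ is the Euclidean norm and $S\subseteq\R^n$ is nonempty,
closed, and convex. Each $f_i$ is continuously differentiable, and each
$g_i\colon S\to\R$ is convex and lower semicontinuous. The last condition is
implicit in the composite setting of~\cite{TFY}, where it is needed for the
maximum below to be attained. We write $X^*$ for the set of weakly Pareto optimal
points of~\eqref{eq:problem}. For $x,y\in S$ and $\ell>0$, put
\begin{align*}
  \varphi_{\ell,i}(x,y)&\coloneqq\nabla f_i(x)^\top(x-y)+g_i(x)-g_i(y)
     -\frac{\ell}{2}\norm{x-y}^2,\\
  \varphi_\ell(x,y)&\coloneqq\min_{i=1,\dots,m}\varphi_{\ell,i}(x,y).
\end{align*}
The merit functions of~\cite{TFY} and the proximal gradient mapping are
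\begin{gather*}
  u_\ell(x)\coloneqq\sup_{y\in S}\min_{i=1,\dots,m}
     \Bigl\{F_i(x)-F_i(y)-\frac{\ell}{2}\norm{x-y}^2\Bigr\}\qquad(\ell\ge0),\\
  w_\ell(x)\coloneqq\max_{y\in S}\varphi_\ell(x,y),\qquad
  W_\ell(x)\coloneqq\argmax_{y\in S}\varphi_\ell(x,y)\qquad(\ell>0).
\end{gather*}
The maximizer exists and is unique because $\varphi_\ell(x,\cdot)$ is upper
semicontinuous and strongly concave.

\subsection{Elementary facts on the merit functions}

The choice $y=x$ shows that $u_\ell$ and $w_\ell$ are nonnegative. The inequality
$u_0(x)>0$ says that some $y\in S$ improves every objective strictly, so the zero
set of $u_0$ is $X^*$. As a supremum of finite minima of lower semicontinuous
functions, $u_0$ is lower semicontinuous. In particular, $X^*$ is closed.

We also need the usual estimate for a strongly concave function around its
maximizer.

\begin{lemma}\label{lem:concave}
For all $\ell>0$ and $x,y\in S$, we have
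\[
  \varphi_\ell(x,y)+\frac{\ell}{2}\norm{y-W_\ell(x)}^2\le w_\ell(x).
\]
In particular, taking $y=x$,
\begin{equation}\label{eq:step}
  \frac{\ell}{2}\norm{x-W_\ell(x)}^2\le w_\ell(x).
\end{equation}
\end{lemma}
\begin{proof}
The function $\varphi_\ell(x,\cdot)$ is a concave function minus
$\frac{\ell}{2}\norm{x-\cdot}^2$. Evaluating it at $(1-t)W_\ell(x)+ty$ with
$t\in(0,1)$ gives
\[
  w_\ell(x)\ge(1-t)w_\ell(x)+t\varphi_\ell(x,y)
     +t(1-t)\frac{\ell}{2}\norm{y-W_\ell(x)}^2 .
\]
Subtract $(1-t)w_\ell(x)$, divide by $t$, and let $t\searrow0$.
\end{proof}

\section{Error bounds under the multiobjective proximal-PL inequality}
\label{sec:EB}

In this section, each $\nabla f_i$ is $L_i$-Lipschitz continuous on $S$ with
$L_i>0$, and $L\coloneqq\max_iL_i$. The \emph{multiobjective proximal-PL
inequality} of~\cite{TFY} with constant $\tau>0$ is
\begin{equation}\label{eq:PL}
  w_L(x)\ge\tau u_0(x)\quad\text{for all }x\in S .
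\end{equation}
Note that it makes $u_0$ finite. The descent
lemma~\cite[Proposition~A.24]{Bertsekas} states that
$f_i(y)\le f_i(x)+\nabla f_i(x)^\top(y-x)+\frac L2\norm{y-x}^2$. Hence
$F_i(y)\le F_i(x)-\varphi_L(x,y)$ for every $i$, and the definition of $u_0$ gives
\begin{equation}\label{eq:descent}
  u_0(y)\le u_0(x)-\varphi_L(x,y)\quad\text{for all }x,y\in S .
\end{equation}

The following lemma takes the place of the length estimate.

\begin{lemma}\label{lem:main}
Let $a>0$ and $\theta\in(0,1)$. Suppose that $\{x^k\}\subseteq S$ satisfies
$u_0(x^0)<\infty$ and
\begin{equation}\label{eq:hyp}
  u_0(x^{k+1})\le(1-\theta)u_0(x^k)-a\norm{x^{k+1}-x^k}^2
  \quad\text{for all }k\ge0 .
\end{equation}
Then $\{x^k\}$ converges to some $x^*\in X^*$, and
$a\theta\norm{x^k-x^*}^2\le u_0(x^k)$ for all $k\ge 0$.
\end{lemma}
\begin{proof}
Let $z\in\R^n$. Since
$\norm{p+d}^2\ge\norm p^2+2p^\top d\ge(1-\theta)\norm p^2-\theta^{-1}\norm d^2$
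for all $p,d\in\R^n$, we have
\[
  a\theta\norm{x^{k+1}-z}^2\ge(1-\theta)\,a\theta\norm{x^k-z}^2
     -a\norm{x^{k+1}-x^k}^2 .
\]
Subtracting this from~\eqref{eq:hyp}, we find that
$E_z\coloneqq u_0-a\theta\norm{\cdot-z}^2$ satisfies
\[
  E_z(x^{k+1})\le(1-\theta)E_z(x^k).
\]
Now take $z=x^j$ with $j\ge k$. Then
$0\le u_0(x^j)=E_z(x^j)\le(1-\theta)^{j-k}E_z(x^k)$, so
\[
  a\theta\norm{x^k-x^j}^2\le u_0(x^k).
\]
By~\eqref{eq:hyp}, $u_0(x^k)\to0$. Thus $\{x^k\}$ is a Cauchy sequence, and its
limit $x^*\in S$ satisfies $u_0(x^*)=0$ by lower semicontinuity. Letting
$j\to\infty$ gives the bound.
\end{proof}

We can now prove the theorem of Tanabe, Fukuda, and Yamashita.

\begin{theorem}[{\cite[Theorem~6.3]{TFY}}]\label{thm:main}
Assume~\eqref{eq:PL}. Let $x^0=x\in S$ and $x^{k+1}=W_L(x^k)$. Then $\{x^k\}$
converges linearly to a point $x^*\in X^*$. More precisely, with
$q\coloneqq\max\{1-\tau,0\}$,
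\[
  \frac{\tau L}{8}\norm{x^k-x^*}^2\le u_0(x^k)\le q^ku_0(x)
  \quad\text{for all }k\ge0 .
\]
In particular,
\[
  u_0(x)\ge\frac{\tau L}{8}\norm{x-x^*}^2
        \ge\frac{\tau L}{8}\min_{z\in X^*}\norm{x-z}^2 .
\]
\end{theorem}
\begin{proof}
From~\eqref{eq:descent} and~\eqref{eq:PL}, we get
\[
  0\le u_0(x^{k+1})\le u_0(x^k)-w_L(x^k)\le(1-\tau)u_0(x^k),
\]
which gives $u_0(x^k)\le q^ku_0(x)$. If $\tau>1$, it also forces
$u_0(x)=w_L(x)=0$, and the trajectory stays at $x\in X^*$ by~\eqref{eq:step}.
If $\tau\le1$, we average~\eqref{eq:PL} and~\eqref{eq:step} to obtain
\[
  w_L(x^k)\ge\frac{\tau}{2}u_0(x^k)+\frac L4\norm{x^{k+1}-x^k}^2 .
\]
So Lemma~\ref{lem:main} applies with $\theta=\tau/2$ and $a=L/4$, for which
$a\theta=\tau L/8$.
\end{proof}

If only the distance to $X^*$ is of interest, applying the same lemma to shorter
steps gains a factor of four. As in~\cite{TFY}, the bound then passes to the
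regularized merit functions.

\begin{corollary}\label{cor:sharp}
Assume~\eqref{eq:PL}. For all $x\in S$ and $\ell>0$, we have
\begin{gather*}
  u_0(x)\ge\frac{\tau L}{2}\min_{z\in X^*}\norm{x-z}^2,\\
  w_\ell(x)\ge\min\Bigl\{1,\frac L\ell\Bigr\}\tau u_0(x),\qquad
  u_\ell(x)\ge\frac{L}{L+\ell}\,\tau u_0(x).
\end{gather*}
\end{corollary}
\begin{proof}
Write $d(x)=W_L(x)-x$. For $t\in[0,1]$, the convexity of the $g_i$ gives
\begin{equation}\label{eq:short}
  \varphi_\ell(x,x+td(x))\ge tw_L(x)+\frac t2(L-t\ell)\norm{d(x)}^2 .
\end{equation}
Fix $0<t<\min\{1,1/\tau\}$, and set $x^0=x$ and $x^{k+1}=x^k+td(x^k)$.
By~\eqref{eq:PL}, \eqref{eq:descent}, and~\eqref{eq:short} with $\ell=L$, this
sequence satisfies~\eqref{eq:hyp} with $\theta=t\tau$ and $a=L(1-t)/(2t)$. Since
$a\theta=(1-t)\tau L/2$, the first claim follows from Lemma~\ref{lem:main} as
$t\searrow0$. The second follows from~\eqref{eq:PL} and~\eqref{eq:short} with
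$t=\min\{1,L/\ell\}$. It implies the third, because the descent lemma gives
$u_\ell\ge w_{L+\ell}$.
\end{proof}

The constant $\tau L/2$ agrees with the classical one for a single smooth
objective~\cite[Proposition~2.7]{Chewi}, and the usual example shows that it is
optimal.

\begin{example}
Let $m=1$, $S=\R$, $g_1=0$, and $f_1(x)=\tau Lx^2/2$ with $\tau\in(0,1]$. Then
$X^*=\{0\}$, $u_0(x)=\tau Lx^2/2$, and $w_L(x)=f_1'(x)^2/(2L)=\tau u_0(x)$.
\end{example}

\section{Other properties of the merit functions}\label{sec:other}

We return to the assumptions of Section~\ref{sec:prelim} and fix $\ell>0$. When
every $F_i$ is convex, the splitting $f_i=0$, $g_i=F_i$ gives $w_\ell=u_\ell$, so
the statements on $w_\ell$ also cover $u_\ell$.

\subsection{Zeros and continuity}

Let $h'(x;d)$ denote the one-sided directional derivative. A point $x\in S$ is
\emph{Pareto stationary} if $\max_iF_i'(x;z-x)\ge0$ for all $z\in S$. We begin with
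\cite[Theorems~3.3 and~3.9]{TFY}.

\begin{proposition}\label{prop:zeros}
The zeros of $w_\ell$ are the Pareto stationary points. If every $F_i$ is convex,
the zero set of $u_\ell$ is $X^*$.
\end{proposition}
\begin{proof}
We have $w_\ell(x)=0$ exactly when $x$ maximizes the concave function
$\varphi_\ell(x,\cdot)$. This means that its derivative at $x$ in each direction
$z-x$, namely $-\max_iF_i'(x;z-x)$, is nonpositive. For convex $F_i$, the same
reasoning gives the same criterion for both $u_\ell(x)=0$ and $u_0(x)=0$.
\end{proof}

Next, a single application of Lemma~\ref{lem:concave} replaces the multiplier
computations in \cite[Theorems~3.4 and~3.11]{TFY}. For smooth unconstrained
problems, the exponent $1/2$ and its optimality are due to
Svaiter~\cite{Svaiter}.

\begin{proposition}\label{prop:cont}
If every $g_i$ is continuous on $S$, so are $w_\ell$ and $W_\ell$. If every $g_i$
and $\nabla f_i$ is Lipschitz continuous on bounded subsets of $S$, then on such
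sets $w_\ell$ is Lipschitz continuous and $W_\ell$ is H\"older continuous with
exponent $1/2$.
\end{proposition}
\begin{proof}
With $b_i(x)=\nabla f_i(x)^\top x+g_i(x)-\frac\ell2\norm x^2$ and
$c_i(x)=\ell x-\nabla f_i(x)$, we have
\begin{equation}\label{eq:affine}
  \varphi_{\ell,i}(x,y)=b_i(x)+c_i(x)^\top y-g_i(y)-\frac\ell2\norm y^2 .
\end{equation}
Let $\Omega\subseteq S$ be compact. Each $g_i$ has an affine minorant, so there is
$R>0$ such that
\begin{equation}\label{eq:R}
  \max_i\varphi_{\ell,i}(x,y)<0
  \quad\text{whenever }x\in\Omega,\ y\in S,\ \norm y>R .
\end{equation}
Hence $\norm{W_\ell}\le R$ on $\Omega$. Take $x,x'\in\Omega$, labeled so that
$w_\ell(x')\ge w_\ell(x)$. Lemma~\ref{lem:concave} with $y=W_\ell(x')$ gives
\begin{multline*}
  \abs{w_\ell(x')-w_\ell(x)}+\frac\ell2\norm{W_\ell(x')-W_\ell(x)}^2
  \le\varphi_\ell(x',y)-\varphi_\ell(x,y)\\
  \le\max_i\bigl\{\abs{b_i(x')-b_i(x)}+R\norm{c_i(x')-c_i(x)}\bigr\},
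\end{multline*}
which contains all the claims.
\end{proof}

The Lipschitz hypothesis on $g_i$ is automatic when $g_i$ is finite and convex on
an open convex set containing $S$. Convexity on $S$ alone does not suffice.

\begin{example}
Let $m=1$, $S=[0,\infty)$, $f_1=0$, and $g_1(x)=-\sqrt x$. Then
$w_\ell(x)+\sqrt x+\frac\ell2x^2=\max_{y\ge0}\{\ell xy+\sqrt y-\frac\ell2y^2\}$.
The right-hand side is finite and convex on $\R$, hence locally Lipschitz
continuous. So $w_\ell$ is not Lipschitz continuous near $0$.
\end{example}

\subsection{Directional derivatives and stationary points}

Let $\Delta^m$ be the standard simplex in $\R^m$, and put
$\Phi=(\varphi_{\ell,1},\dots,\varphi_{\ell,m})^\top$. For $\gamma\in\Delta^m$, let
$D(x,\gamma)=\max_{y\in S}\gamma^\top\Phi(x,y)$, with unique maximizer
$Y(x,\gamma)$, and let $\Gamma(x)=\argmin_{\gamma\in\Delta^m}D(x,\gamma)$. The dual
representation and the directional derivative found in \cite[Section~3]{TFY}
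follow from two-sided comparisons in the manner of Danskin~\cite{Danskin}.

\begin{proposition}\label{prop:diff}
Let $x\in S$, and let every $g_i$ be Lipschitz continuous on bounded subsets
of~$S$.
\begin{enumerate}
\item Relative to $\Delta^m$, the function $D(x,\cdot)$ is continuously
differentiable with gradient $\Phi(x,Y(x,\gamma))$. For $\gamma\in\Gamma(x)$, we
have $D(x,\gamma)=w_\ell(x)$ and $Y(x,\gamma)=W_\ell(x)$.
\item If every $f_i$ is twice differentiable at $x$ and $d\in S-x$, then
$w_\ell'(x;d)=\min_{\gamma\in\Gamma(x)}\gamma^\top v$, where
\[
  v_i=F_i'(x;d)-(x-W_\ell(x))^\top\bigl(\ell I-\nabla^2f_i(x)\bigr)d .
\]
\item Suppose further that, for each $i$, $f_i$ is convex and either $g_i$ is
strictly convex or $\nabla^2f_i(x)$ is positive definite. If $w_\ell'(x;d)\ge0$
for all $d\in S-x$, then $x$ is Pareto optimal; indeed, no other $z\in S$
satisfies $F_i(z)\le F_i(x)$ for all $i$.
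\end{enumerate}
\end{proposition}
\begin{proof}
(i): By~\eqref{eq:R}, $Y$ is locally bounded. Since $\Phi$ is continuous, limits of
maximizers are maximizers, and uniqueness makes $Y$ and $D$ continuous. The
gradient formula follows from
\[
  (\gamma'-\gamma)^\top\Phi(x,Y(x,\gamma))\le D(x,\gamma')-D(x,\gamma)
  \le(\gamma'-\gamma)^\top\Phi(x,Y(x,\gamma')).
\]
At $\gamma\in\Gamma(x)$, the derivative toward every vertex of $\Delta^m$ is
nonnegative. This is the first inequality in
\[
  \varphi_\ell(x,Y(x,\gamma))\ge D(x,\gamma)\ge\gamma^\top\Phi(x,W_\ell(x))
  \ge w_\ell(x).
\]
By the definition of $w_\ell$, equality holds throughout and
$Y(x,\gamma)=W_\ell(x)$.

(ii): For $t\in(0,1]$, put $x_t=x+td$ and $Q_t(y)=(\Phi(x_t,y)-\Phi(x,y))/t$.
By~(i), every $\gamma\in\Gamma(x)$ satisfies
$\gamma^\top\Phi(x,y)\le w_\ell(x)\le\lambda^\top\Phi(x,W_\ell(x))$ for all
$y\in S$ and $\lambda\in\Delta^m$. The same holds at $x_t$ for
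$\gamma_t\in\Gamma(x_t)$, so
\[
  \gamma_t^\top Q_t(W_\ell(x))\le\frac{w_\ell(x_t)-w_\ell(x)}{t}
  \le\gamma^\top Q_t(W_\ell(x_t)).
\]
As $t\searrow0$, both values of $Q_t$ tend to $v$, by~\eqref{eq:affine} and the
continuity of $W_\ell$. Every accumulation point of $\gamma_t$ lies in $\Gamma(x)$,
because $D$ and $w_\ell$ are continuous. As $\gamma\in\Gamma(x)$ is arbitrary, the
formula follows.

(iii): Suppose that $d=W_\ell(x)-x\ne0$. By~\eqref{eq:step},
$\varphi_{\ell,i}(x,x+d)\ge\frac\ell2\norm d^2$, that is,
$\nabla f_i(x)^\top d+\ell\norm d^2\le g_i(x)-g_i(x+d)$. Therefore
\[
  v_i\le\bigl[g_i'(x;d)+g_i(x)-g_i(x+d)\bigr]-d^\top\nabla^2f_i(x)d<0
\]
for all $i$, which contradicts $w_\ell'(x;d)\ge0$. Hence $w_\ell(x)=0$. For
$z\in S\setminus\{x\}$, the hypotheses give $F_i(z)-F_i(x)>F_i'(x;z-x)$ for all
$i$, and the right-hand side is nonnegative for some $i$ by
Proposition~\ref{prop:zeros}.
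\end{proof}

For $f_i=0$, statement~(iii) corresponds to \cite[Theorem~3.8]{TFY}. In
\cite[Theorem~3.15]{TFY}, Pareto optimality is asserted whenever $f_i$ is convex
and twice continuously differentiable and $F_i$ is strictly convex. The next
example shows that more is needed.

\begin{example}
Let $m=1$, $S=\R$, $g_1=0$, and $f_1(x)=x^4+x$, which is strictly convex. Then
$w_\ell(x)=(4x^3+1)^2/(2\ell)$ is stationary at $0$, but $0$ does not minimize
$F_1$.
\end{example}

\subsection{Level-boundedness}

A function on $S$ is \emph{level-bounded} if it tends to $\infty$ as
$\norm x\to\infty$ in $S$. Statement~(i) below, with its argument, is
\cite[Theorem~5.1(i)]{TFY}.

\begin{proposition}
\begin{enumerate}
\item If every $F_i$ is level-bounded, so is $u_0$.
\item If every $f_i$ is convex and $F_i(x)/\norm x\to\infty$ as $\norm x\to\infty$
in $S$, then $u_\ell$ and $w_\ell$ are level-bounded.
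\end{enumerate}
\end{proposition}
\begin{proof}
Fix $z\in S$ and put $h(x)=\min_i\{F_i(x)-F_i(z)\}$. Statement~(i) follows from
$u_0\ge h$. For~(ii), let $r=\norm{x-z}\ge1$. Convexity and the choice
$y=x+(z-x)/r$ give $w_\ell(x)\ge u_\ell(x)\ge h(x)/r-\ell/2$, and the last
expression tends to $\infty$ with $\norm x$.
\end{proof}

Contrary to \cite[Theorem~5.1(ii),(iii)]{TFY}, convexity and level-boundedness of
the $F_i$ are not enough for the regularized functions. The function of
\cite[Example~3.7]{TFY} already shows this.

\begin{example}
Let $m=1$, $S=\R$, $f_1=0$, and $g_1(x)=\abs x$. Then
$u_\ell(x)=w_\ell(x)\le\max_{s\ge0}\{s-\ell s^2/2\}=1/(2\ell)$ for all $x$.
\end{example}

\section{Conclusion}

We proved the convergence and error-bound theorem of~\cite{TFY}, with its original
constant, from a one-step linear inequality for $u_0-a\theta\norm{\cdot-z}^2$. With
shorter steps, the same inequality gave the optimal constant $\tau L/2$ for the
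distance to the weakly Pareto optimal set. We also revisited the other properties
of the merit functions and showed where their hypotheses must be strengthened.

Lemma~\ref{lem:main} uses nothing about the iteration beyond~\eqref{eq:hyp}, so it
may be useful for inexact or line-search methods. We have not determined the best
constant for the distance to the limit of the full-step trajectory.

\end{document}
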